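# Universal Controller Banks for Parallel-Switched Control of Linear Plants: The Exact Number of Linear-Quadratic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel-switched Model Predictive Control, several quadratic controllers propose inputs, and a supervisor with an objective of its own forwards one of them. We determine how many controllers such a supervisor needs. A bank is called universal if sufficiently fast switching approaches the performance of every controller of gain at most $L$, for every continuous objective on the state trajectory over a finite horizon. Consider any unconstrained stabilizable linear plant with $n$ states and $m\ge2$ independent inputs. We prove that the smallest universal bank of linear-quadratic regulators has exactly $d(n,m)+1$ members, where $d(n,m)$ is the least target dimension of a nonsingular real bilinear map on $\mathbb R^n\times\mathbb R^m$. The only exception is $n=m=2$, which takes four members for large $L$. The number is at most $n+m$. With one input and large $L$, no bank of stabilizing gains is universal. If the gains may grow with the required accuracy, three stabilizing gains suffice for every controllable multi-input plant, and two never do. The construction carries over to fast-sampled predictive controllers in the region where their constraints are inactive.

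## I. Introduction

Model Predictive Control (MPC) with a quadratic cost is well understood and cheap to implement, but the objective that matters in operation is often not quadratic. It may also be unknown when the controller is designed. Niepötter, Grimm, and Cunis [1] address this with parallel-switched MPC. A bank of quadratic MPCs runs on one plant, and a *supervisor* selects among the proposed inputs according to a high-level objective. In their aircraft example, switching between two MPCs performs better than either one alone.

The premise of this architecture is that a few simple controllers can serve a complex objective. This work asks how far the premise holds. Can one finite bank, fixed in advance, serve *every* objective? If so, how many members must it have? We answer both questions for linear plants under fast switching.

### A. Literature Review

Stability conditions for MPC with changing costs are given in [1]–[4], and [5] bounds the cost of a parallel scheme in terms of its members. These works take the available controllers as given. Preiss and Sukhatme [6] count the controllers needed to cover a continuum of linear-quadratic (LQ) tasks up to a suboptimality factor. There, each task is served by one controller without switching, and the count depends on the factor.

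It is classical that fast switching realizes convex combinations of vector fields [7], [8] and, at high amplitude, Lie brackets [9]. Transitive matrix Lie algebras govern the controllability of bilinear systems [10]. Transitive matrix *spaces* are studied in [11]. Over the reals they are equivalent to nonsingular bilinear maps [12], and related maps occur in motion planning [13]. These results do not require each matrix to be a stabilizing or optimal feedback for a given plant, which is the main difficulty here.

Our proofs also borrow sum-up rounding [14], the high-gain approach to inverse optimality [15], and the column scaling of Fisher and Fuller [16].

### B. Contribution

The main contribution is Theorem 1. For every stabilizable linear plant with at least two independent inputs, it gives the exact size of the smallest bank of standard LQ regulators that can replace all controllers of gain at most $L$. The replaced controllers may be nonlinear, time-varying, or dynamic. Apart from the planar case $n=m=2$ with small $L$, the size depends only on $n$ and $m$, and it lies between $n+1$ and $n+m$. To our knowledge, neither this number nor the existence of such a bank was known.

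An explicit sampled supervisor attains the performance. If the controller it replaces is a Lipschitz, exponentially stabilizing feedback, it also gives Input-to-State stability (ISS) without measuring the disturbance. Theorem 2 settles the variant in which stabilizing gains may depend on the accuracy.

Section II introduces the setting and the cited background. Section III contains the results and proofs, and Section IV gives explicit examples.

## II. Preliminaries

**Notation.** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm of a signal. The unit vectors are $e_i$, and $\mathfrak{sl}_m$ is the space of traceless $m\times m$ matrices. We use Finsler's lemma: if a symmetric $H$ is positive definite on $\ker K$ and $R\succ0$, then $H+\gamma K^TRK\succ0$ for large $\gamma$.

### A. Control Structure

The plant is

$$\dot x=Ax+Bu+\nu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$

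The disturbance $\nu$ is zero unless it is mentioned.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $\operatorname{rank}B=m$.

This assumption holds throughout and implies $m\le n$. A *bank* is a tuple of gains $K_1,\dots,K_M\in\mathbb R^{m\times n}$. The supervisor chooses a piecewise constant signal $\sigma$ and forwards $u=-K_{\sigma(t)}x$. The resulting state is denoted by $x_\sigma$.

### B. Linear-Quadratic and Predictive Control

A gain $K$ is *stabilizing* if $A-BK$ is Hurwitz. It is an *LQ gain* if there are $P,Q,R\succ0$ with

$$K=R^{-1}B^TP,\qquad A^TP+PA-PBR^{-1}B^TP+Q=0. \tag{2}$$

Every LQ gain is stabilizing.

LQ gains describe MPCs of the type used in [1, Sec. IV] near the origin. Discretize (1) by zero-order hold with period $h$. Use the stage cost $h(x^TQx+u^TRu)$, the Riccati terminal cost, and the maximal output admissible set as terminal set. On this set the MPC law is $-K^hx$ for every horizon, where $K^h$ is the discrete-time LQ gain. Moreover, $K^h\to K$ as $h\to0$ [17].

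Let $P_0$ solve (2) for $Q=I$ and $R=I$, and define

$$C=(B^TP_0B)^{-1}B^TP_0,\qquad \Pi=I-BC.$$

Then $CB=I$, and $\Pi$ projects onto $\ker C$ along the range of $B$. Since $B^TP_0z=0$ on $\ker C$, equation (2) gives

$$2z^TP_0\Pi Az=-\|z\|^2\qquad\text{for all } z\in\ker C. \tag{3}$$

### C. Nonsingular Bilinear Maps and Linear Sections

A bilinear map $\mathbb R^n\times\mathbb R^m\to\mathbb R^d$ is *nonsingular* if it vanishes only when one of its arguments does. Let $d(n,m)$ be the least $d$ for which such a map exists. The following facts are known [12, Ch. 12].

- We have $n\le d(n,m)\le n+m-1$. The upper bound comes from multiplication of polynomials.
- For $m\le8$, $d(n,m)$ is the Hopf–Stiefel number. This is the least $d$ such that $(X+Y)^d$ lies in the ideal $(X^n,Y^m)$ of $\mathbb F_2[X,Y]$.
- Write $n=2^{4a+b}k$ with $k$ odd and $0\le b\le3$. By Adams' theorem [18], $d(n,m)=n$ exactly when $m\le8a+2^b$.

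No general closed formula is known. Our proofs use only the first fact.

A subspace $\mathcal S\subset\mathbb R^{m\times n}$ is *transitive* if $\mathcal Sx=\mathbb R^m$ for every $x\ne0$. If $N_1,\dots,N_d$ span $\mathcal S$, this says that $(x,y)\mapsto(y^TN_jx)_{j\le d}$ is nonsingular. Hence $d(n,m)$ is the least dimension of a transitive subspace.

A tuple $N_1,\dots,N_M$ is called *surrounding* if $\max_i y^TN_ix>0$ for all nonzero $x$ and $y$. Matrices that span a transitive subspace and sum to zero are surrounding. By compactness of the unit spheres, both transitivity and the surrounding property persist under small perturbations.

**Lemma 1.** *Let $\mathcal X$ be an irreducible algebraic cone of codimension $c$ that spans a complex vector space $\mathcal W$, and let $c+2\le d\le\dim\mathcal W$. For all $d$-dimensional subspaces $\mathcal S$ outside a proper algebraic subset of the Grassmannian, $\mathcal X\cap\mathcal S$ is irreducible and spans $\mathcal S$.*

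This form of Bertini's theorem follows by repeated application of [19, Prop. 18.10].

## III. Main Results

Fix any horizon $T>0$. For $L>0$, a trajectory of (1) on $[0,T]$ is *$L$-admissible* if its input is measurable and satisfies $\|u(t)\|\le L\|x(t)\|$.

**Definition 1.** *A bank is $(L,\varepsilon)$-universal if for every $L$-admissible $x$ there is a switching signal $\sigma$ with $x_\sigma(0)=x(0)$ and*

$$\|x_\sigma(t)-x(t)\|\le\varepsilon\|x(0)\|\qquad\text{for all }t\in[0,T].$$

*It is $L$-universal if this holds for every $\varepsilon>0$.*

A bank is $L$-universal exactly when

$$\inf_\sigma\mathcal J(x_\sigma)\le\inf_{x\ L\text{-admissible}}\mathcal J(x)$$

holds from every initial state and for every continuous objective $\mathcal J:C([0,T],\mathbb R^n)\to\mathbb R$. One direction is continuity. For the other, let $\mathcal J$ be the distance to a given admissible trajectory.

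For $2\le m\le n$, define

$$M^*(n,m)=\begin{cases}4,&n=m=2,\\ d(n,m)+1,&\text{otherwise.}\end{cases}$$

### A. Supervisor: A Convex Hull Condition

We first show that $L$-universality is equivalent to

$$\max_i\,y^TK_ix\ge L\|x\|\|y\|\qquad\text{for all }x\in\mathbb R^n,\ y\in\mathbb R^m. \tag{4}$$

By separation, (4) means that the convex hull of the proposals $-K_ix$ contains the ball of radius $L\|x\|$ about the origin.

Let (4) hold. Let $\kappa(t,x)$ be a target feedback that is measurable in $t$ and $L$-Lipschitz in $x$, with $\kappa(t,0)=0$. Write $\Phi(t,t_0,x)$ for its undisturbed closed-loop flow.

At $t_k=kh$, with $x_k=x(t_k)$, the supervisor picks a probability vector $\lambda_k$ such that

$$-\sum_i\lambda_{k,i}K_ix_k=\bar u_k:=\frac1h\int_{t_k}^{t_{k+1}}\kappa(t,x_k)\,dt .$$

It then selects the active controller by sum-up rounding [14]:

$$i_k\in\arg\max_i\,(s_k+\lambda_k)_i,\qquad s_{k+1}=s_k+\lambda_k-e_{i_k},\qquad s_0=0. \tag{5}$$

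The input on $[t_k,t_{k+1})$ may be either $-K_{i_k}x(t)$ or the held value $-K_{i_k}x_k$.

**Proposition 1.** *A bank satisfying (4) is $L$-universal. Under (5), for every $T$ there is $c$ such that*

$$\|x(t)-\Phi(t,t_k,x_k)\|\le c\,(h\|x_k\|+\|\nu\|_\infty) \tag{6}$$

*for all $h\le1$, all $k$, and all $t\in[t_k,t_k+T]$. If $\kappa$ is uniformly globally exponentially stabilizing, there are $c',\alpha,h_0>0$ with*

$$\|x(t)\|\le c'e^{-\alpha t}\|x(0)\|+c'\|\nu\|_\infty\qquad\text{for all }t\ge0,\ h\le h_0. \tag{7}$$

*The constants depend on the bank only through $M$ and a bound on the $\|K_i\|$.*

*Proof.* The entries of $s_k+\lambda_k$ sum to one, so the largest is positive. By induction, the entries of $s_k$ sum to zero and are at least $-1$. Hence $\Delta_k=\sum_is_{k,i}K_i$ is bounded. By (5),

$$-K_{i_k}x_k=\bar u_k+(\Delta_{k+1}-\Delta_k)x_k .$$

Put $\tilde x_k=x_k-hB\Delta_kx_k$. Expanding one sampling step gives

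$$
\begin{aligned}
\tilde x_{k+1}&=\tilde x_k+h(Ax_k+B\bar u_k)+O(h^2\|x_k\|+h\|\nu\|_\infty)\\
&=\Phi(t_{k+1},t_k,\tilde x_k)+O(h^2\|x_k\|+h\|\nu\|_\infty).
\end{aligned}
$$

The one-step flow has Lipschitz constant $1+O(h)$, and the state is $O(\|x_k\|+\|\nu\|_\infty)$ on $[t_k,t_k+T]$. Summing the errors of at most $T/h$ steps yields (6).

An $L$-admissible trajectory $x^\circ$ with input $u^\circ$ is either identically zero or nowhere zero. In the second case it is generated by $\kappa(t,x)=u^\circ(t)x^\circ(t)^Tx/\|x^\circ(t)\|^2$. Thus (6) implies universality.

For (7), choose $T\ge2$ such that $\|\Phi(t,t_0,x)\|\le\|x\|/4$ whenever $t-t_0\ge T-1$. Let $h_0=\min\{1,1/(4c)\}$. By (6), the norm of the state $\lfloor T/h\rfloor$ steps after $t_k$ is at most $\|x_k\|/2+c\|\nu\|_\infty$. Iterating this bound gives (7). ∎

**Remark 1.** Let $\kappa$ be exponentially stabilizing as above and $\nu=0$. By (6), (7), and dominated convergence, $\int_0^\infty\ell(x)\,dt$ tends to its value under $\kappa$ as $h\to0$. This holds for every locally Lipschitz $\ell$ with $\ell(0)=0$.

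**Proposition 2.** *Let a sequence of $(L,\varepsilon_j)$-universal banks with $M$ members converge, where $\varepsilon_j\to0$. Then the limit satisfies (4). In particular, every $L$-universal bank satisfies (4).*

*Proof.* Otherwise there are unit vectors $\bar x,y$ and $\delta>0$ such that the limit gains satisfy $-y^TK_i\bar x\le L-3\delta$ for all $i$. Put $p=C^Ty$, so that $p^TB=y^T$.

The gains are bounded. Hence there is $\tau\in(0,T]$ such that, for all large $j$, every switched trajectory from $\bar x$ satisfies

$$p^T\dot x_\sigma\le p^TA\bar x+L-2\delta\qquad\text{on }[0,\tau].$$

For small $\tau$, the admissible trajectory with $u=L\|x\|y$ satisfies $p^T\dot x\ge p^TA\bar x+L-\delta$ on the same interval. Therefore $\varepsilon_j\|p\|\ge\delta\tau$, a contradiction. ∎

**Remark 2.** Every convex combination $K$ of stabilizing gains satisfies $\operatorname{tr}(BK)>\operatorname{tr}A$. For large $L$, condition (4) therefore cannot be met by enclosing all gains of norm $L$ in the convex hull of the bank. The weights $\lambda_k$ must depend on the state.

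### B. Bounded Gains: The Exact Size of a Universal Bank

Any surrounding tuple satisfies (4) after scaling. The task is to find one of minimal size whose scaled members are all LQ gains. The next lemma, in the spirit of [15], reduces this to a spectral condition.

**Lemma 2.** *Let $G\in\mathbb R^{m\times m}$ have $m$ distinct positive eigenvalues. There are a neighborhood $\mathcal O$ of $GC$ and $\gamma_0>0$ such that $\gamma K$ is an LQ gain for all $K\in\mathcal O$ and $\gamma\ge\gamma_0$.*

*Proof.* For $K$ near $GC$, write $KB=V\Lambda V^{-1}$ with $\Lambda$ positive diagonal and with $V,\Lambda$ real and continuous in $K$. Define

$$R=V^{-T}V^{-1},\qquad \hat C=(KB)^{-1}K,\qquad \hat\Pi=I-B\hat C,$$

$$P=\hat\Pi^TP_0\hat\Pi+\hat C^TV^{-T}\Lambda V^{-1}\hat C\succ0 .$$

From $\hat CB=I$ and $\hat\Pi B=0$ we get $B^TP=RK$. Thus (2) holds for the gain $\gamma K$, the input weight $R/\gamma$, and

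$$Q=\gamma K^TRK-A^TP-PA.$$

For $K=GC$ we have $\hat C=C$, and (3) gives $z^TQz=\|z\|^2$ on $\ker K$. By Finsler's lemma, $Q\succ0$ for some $\gamma=\gamma_0$. This persists for nearby $K$ by continuity and for larger $\gamma$ by monotonicity. ∎

Matrices with positive eigenvalues cannot sum to zero. Nilpotent matrices can, and they are limits of matrices with positive eigenvalues. The key step is that nilpotency can be arranged without increasing the dimension of a transitive subspace.

**Lemma 3.** *Let $2\le r\le n$, and let $\mathcal S\subset\mathbb R^{r\times n}$ be transitive of dimension $d$ with $r<d<2n$. Arbitrarily close to $\mathcal S$ there is a $d$-dimensional subspace spanned by nonzero matrices $N_1,\dots,N_{d+1}$ such that*

1. *$N_1+\dots+N_{d+1}=0$, and*
2. *all $N_iE$ are nilpotent for one injective $E\in\mathbb R^{n\times r}$.*

*Proof.* **Step 1: one nilpotent element.** Since $d<2n$, there is a nonzero matrix $E_0=b_1e_1^T+b_2e_2^T$ with $\operatorname{tr}(NE_0)=0$ for all $N\in\mathcal S$. Transitivity excludes $\operatorname{rank}E_0=1$, so $b_1$ and $b_2$ are independent. Since $d>r$, there is a nonzero $N_0\in\mathcal S$ with $N_0b_1=0$. The trace condition then gives $e_2^TN_0b_2=0$.

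We claim that $(N_0,E_0)$ is a limit of pairs $(N,E)$ in which $E$ is injective and $NE$ is nilpotent of rank $r-1$.

Choose $N$ near $N_0$, generic subject to $Nb_1=0$ and $e_2^TNb_2=0$. Then $v_1=Nb_2$ has a nonzero first entry $a$ and zero second entry. For $r=2$, the choice $E=E_0$ proves the claim.

For $r\ge3$, genericity also gives $\operatorname{rank}N\ge r-1$ and independence of the first two rows of $N$. Choose $v_2\in\operatorname{im}N$ with first two entries $(0,1)$. The space $\ker E_0=\operatorname{span}(e_3,\dots,e_r)$ meets $\operatorname{im}N$ in dimension at least $r-3$. It therefore has a basis $v_3,\dots,v_r$ with $v_3,\dots,v_{r-1}\in\operatorname{im}N$. The vectors $v_1,\dots,v_r$ form a basis of $\mathbb R^r$.

For $3\le k\le r$, pick $p_k$ with $Np_k=v_{k-1}$. For $t>0$, define $E$ by

$$Ev_1=ab_1,\qquad Ev_2=b_2,\qquad Ev_k=tp_k\quad(k\ge3).$$

Then $NEv_1=0$, $NEv_2=v_1$, and $NEv_k=tv_{k-1}$ for $k\ge3$. Hence $NE$ is nilpotent with kernel $\mathbb Rv_1$. Since $Ev_1\neq0$, the matrix $E$ is injective. Finally, $E\to E_0$ as $t\to0$, which proves the claim.

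Let $\mathcal W=\{X\in\mathbb R^{r\times n}:\operatorname{tr}(XE)=0\}$. Complete $N_0$ to a basis of $\mathcal S$, replace $N_0$ by $N$, and project the other basis elements orthogonally onto $\mathcal W$. After this arbitrarily small change, $N\in\mathcal S\subset\mathcal W$.

**Step 2: a spanning family.** Let $\mathcal X$ be the cone of complex $r\times n$ matrices $X$ for which $XE$ is nilpotent. The map $X\mapsto XE$ is onto, so $\mathcal X$ is the product of a linear space with the set of nilpotent $r\times r$ matrices. That set is irreducible, being the image of $GL_r(\mathbb C)\times\{\text{strictly upper triangular matrices}\}$ under conjugation, and it spans $\mathfrak{sl}_r$. Thus $\mathcal X$ is irreducible and spans $\mathcal W\otimes\mathbb C$.

Inside $\mathcal W\otimes\mathbb C$, the cone is defined by the $r-1$ real equations

$$\operatorname{tr}\big((XE)^k\big)=0,\qquad k=2,\dots,r. \tag{8}$$

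Their differentials at $N$ are independent on $\mathcal W$, because $I,NE,\dots,(NE)^{r-1}$ are independent. So $\mathcal X$ has codimension $r-1$.

Since $d-1\ge r-1$, a further small change of $\mathcal S$ within $\mathcal W$, keeping $N$, makes these differentials independent on $\mathcal S$. By the implicit function theorem, every nearby real $d$-dimensional subspace $\mathcal S'\subset\mathcal W$ contains a real solution $N'$ of (8) at which the differentials are independent on $\mathcal S'$.

Nonempty open subsets of the real Grassmannian are Zariski dense, and $d\ge(r-1)+2$. By Lemma 1, we can choose $\mathcal S'$ such that $\mathcal Y=\mathcal X\cap(\mathcal S'\otimes\mathbb C)$ is irreducible and spans $\mathcal S'\otimes\mathbb C$.

Near $N'$, the set $\mathcal Y$ has a holomorphic parametrization that maps real parameters to real points. A polynomial that vanishes at the real points of $\mathcal Y$ therefore vanishes on $\mathcal Y$ near $N'$, and by irreducibility on all of $\mathcal Y$.

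Applied to linear forms, this shows that the real points of $\mathcal Y$ contain a basis $N_1,\dots,N_d$ of $\mathcal S'$. No coordinate function of this basis vanishes identically on $\mathcal Y$, so by irreducibility neither does their product. Hence $\mathcal Y$ contains a real point $N_{d+1}=\sum_{i\le d}c_iN_i$ with all $c_i\ne0$. Replacing $N_i$ by $-c_iN_i$ for $i\le d$ completes the proof. ∎

**Lemma 4.** *Let $2\le m\le n$ and $M=M^*(n,m)$. There are a surrounding tuple $N_1,\dots,N_M\in\mathbb R^{m\times n}$ and an injective $E\in\mathbb R^{n\times m}$ such that each $N_iE$ has $m$ distinct positive eigenvalues.*

*Proof.* Let $\mathcal S$ be transitive of dimension $d=M-1$. For $n=m=2$, take $\mathcal S=\mathfrak{sl}_2$. In all cases $n\le d\le n+m-1<2n$.

**Case $d>m$.** Lemma 3 with $r=m$ gives a surrounding tuple with nilpotent $N_iE$. A real nilpotent matrix is strictly triangular in some real basis, so it is a limit of matrices with distinct positive eigenvalues. Since $E$ is injective, any small change of $N_iE$ is produced by a small change of $N_i$. Such a change keeps the tuple surrounding.

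**Case $d=m$.** Here $n=m\ge3$. In a transitive subspace of dimension $m$, the map $N\mapsto Nx$ is bijective for each $x\neq0$. Every nonzero element of such a subspace is therefore invertible.

Let $\pi$ delete the last row of a matrix. Then $\pi$ is injective on $\mathcal S$, and $\pi\mathcal S$ is transitive of dimension $m$. Apply Lemma 3 to $\pi\mathcal S$ with $r=m-1$, and call the resulting injective matrix $E'$.

On $\mathcal S$, the last row is a linear function of the other rows. Extend this function linearly to all of $\mathbb R^{(m-1)\times n}$, and use it to append a last row to the matrices from Lemma 3. We obtain nonzero $N_1,\dots,N_M$ that sum to zero and span an $m$-dimensional subspace close to $\mathcal S$. This subspace is transitive, so the tuple is surrounding. The subspace remains connected when its origin is removed, so all $\det N_i$ are nonzero and have the same sign.

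Perturb as in the first case so that each $\pi(N_i)E'$ has distinct positive eigenvalues, keeping the signs of the determinants. Put $E=[E',\ tb]$, with $b$ chosen such that $\det(N_iE)>0$ for all $i$ and all $t>0$.

At $t=0$, the spectrum of $N_iE$ consists of $m-1$ distinct positive numbers and zero. For small $t>0$, the eigenvalues remain real and simple, and $m-1$ of them remain positive. The last one is positive because the determinant is. ∎

**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $m\ge2$, then for every $L>0$ there is an $L$-universal bank of $M^*(n,m)\le n+m$ LQ gains.*

*(b) Let $m\ge2$ and $L>0$. If $n=m=2$, assume also $L>\|B^{-1}A\|$. For every $\Gamma>0$ there is $\varepsilon>0$ such that no bank of fewer than $M^*(n,m)$ stabilizing gains of norm at most $\Gamma$ is $(L,\varepsilon)$-universal. In particular, no smaller bank of stabilizing gains is $L$-universal.*

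*(c) If $m=1$ and $L\|B\|>|\operatorname{tr}A|$, no bank of stabilizing gains is $L$-universal.*

*Proof.* (a) Take $N_i$ and $E$ from Lemma 4, and put $G_i=N_iE$. Let $Z$ map $\ker C$ isomorphically onto a complement of $\operatorname{im}E$. For $\eta>0$, the matrix

$$\Theta_\eta=EC+\eta Z\Pi$$

is invertible, so the tuple $N_i\Theta_\eta$ is surrounding. As $\eta\to0$, we have $N_i\Theta_\eta\to G_iC$. Fix $\eta$ so small that Lemma 2 applies to every $N_i\Theta_\eta$.

By compactness, there is $c>0$ with $\max_iy^TN_i\Theta_\eta x\ge c\|x\|\|y\|$ for all $x,y$. For large $\gamma\ge L/c$, the matrices

$$K_i=\gamma N_i\Theta_\eta \tag{9}$$

are LQ gains and satisfy (4). Proposition 1 gives universality.

(b) Suppose the claim fails for some $\Gamma$. Repeating members if necessary and passing to a subsequence, Proposition 2 yields $M=M^*(n,m)-1$ limits of stabilizing gains that satisfy (4).

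For every $x\ne0$, the convex hull of the $K_ix$ has interior points. Hence the $M-1$ differences $K_i-K_M$ span a transitive subspace, and $M\ge d(n,m)+1$. This is a contradiction unless $n=m=2$.

In that case $M=3$, and the matrices $F_i=A-BK_i$ satisfy $\operatorname{tr}F_i\le0$ and $\det F_i\ge0$. Since $L>\|B^{-1}A\|$, the origin is interior to the triangle with vertices $F_ix$ for every $x\ne0$. Any two of these vectors are therefore independent, and $\det F_i>0$.

Identify $\mathbb R^2$ with $\mathbb C$ and write $F_iz=\alpha_iz+\beta_i\bar z$. Then $|\beta_i|<|\alpha_i|$ and $\operatorname{Re}\alpha_i\le0$. On the unit circle,

$$\theta_i(z)=\arg\alpha_i+\operatorname{Arg}(1+\beta_i\bar z^2/\alpha_i)$$

is a continuous argument of $F_iz/z$. By the mean value property, its average is $\arg\alpha_i$.

After relabeling and choosing branches, the three gaps $\theta_2-\theta_1$, $\theta_3-\theta_2$, and $2\pi+\theta_1-\theta_3$ lie in $(0,\pi)$ at one point of the circle. By continuity and pairwise independence, they do so at every point. Averaging gives the same property for the numbers $\arg\alpha_i$. Thus the $\alpha_i$ lie in no closed half-plane through the origin, which contradicts $\operatorname{Re}\alpha_i\le0$.

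(c) A stabilizing gain satisfies $KB>\operatorname{tr}A$. Condition (4) therefore fails for $x=B$ and $y=-1$. ∎

**Remark 3.** A bank of $n+m$ members can be written down without Lemma 1. Take distinct reals $t_1,\dots,t_{n+m}$, put $v(t)=(1,t,\dots,t^{m-1})^T$ and $w(t)=(1,t,\dots,t^{n-1})^T$, and define

$$N_i=\frac{v(t_i)w(t_i)^T}{\prod_{j\ne i}(t_i-t_j)} .$$

For nonzero $x$ and $y$, the polynomial $y^Tv(t)\,w(t)^Tx$ is nonzero and has degree at most $n+m-2$. It does not vanish at all nodes, and its divided difference over them is zero. So the $N_i$ span a transitive subspace and sum to zero.

Define $E$ by $w(s)^TEv(t)=(s-t)^{m-1}$. Then $E$ is injective, and $(N_iE)^2=0$ for $m\ge2$. The perturbation in Lemma 4 and formula (9) give the gains, and the proof of Lemma 2 gives their weights.

### C. Unbounded Gains: Three Controllers

By Theorem 1(b), a smaller bank can reach increasing accuracy only if it is redesigned with diverging gains. The next result shows how far this can reduce its size.

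**Theorem 2.** *Let Assumption 1 hold, with $m\ge2$ and $L>0$.*

*(a) There is $\varepsilon>0$ such that no bank of two gains is $(L,\varepsilon)$-universal.*

*(b) If $(A,B)$ is controllable, then for every $\varepsilon>0$ there is an $(L,\varepsilon)$-universal bank of three stabilizing gains.*

*Proof.* (a) Suppose that $(K_1^j,K_2^j)$ is $(L,\varepsilon_j)$-universal with $\varepsilon_j\to0$. We may assume $K_1^j\ne K_2^j$. On the space of states and times, consider the vector fields

$$X_i^j(x,t)=\big((A-BK_i^j)x,\ 1\big).$$

Divide $X_1^j$ and the bivector field $X_1^j\wedge X_2^j$ by the norms of their respective coefficient vectors. Along a subsequence, they converge to nonzero polynomial fields $X$ and $\Omega$ with $X\wedge\Omega=0$. Choose a point $(\bar x,0)$ with $\bar x\ne0$ at which neither vanishes. At this point $\Omega=X\wedge Y$ for some vector $Y$ independent of $X$.

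The velocities $(A\bar x+Bu,1)$ with $\|u\|\le L\|\bar x\|$ span a space of dimension $m+1\ge3$. One of them, say $v$, lies outside $\operatorname{span}(X,Y)$. Choose constant covectors $p,q$ that satisfy, at $(\bar x,0)$,

$$p(X)=0,\qquad p(Y)=1,\qquad p(v)=-1,\qquad q(X)=1.$$

By the flow-box theorem with parameters, the fields $X_1^j$ have first integrals $\psi_j$ on a fixed neighborhood of $(\bar x,0)$ that converge in $C^1$ to a function $\psi$ with $d\psi(\bar x,0)=p$. They satisfy

$$(q\wedge d\psi_j)(X_1^j\wedge X_2^j)=q(X_1^j)\,d\psi_j(X_2^j).$$

At $(\bar x,0)$ we have $(q\wedge p)(\Omega)=1$ and $q(X)=1$. Hence $d\psi_j(X_2^j)>0$ on a smaller fixed neighborhood for all large $j$.

There $\psi_j$ is nondecreasing along switched trajectories, so $\psi$ is nondecreasing along their uniform limits. But $\psi$ initially decreases along a smooth admissible trajectory with initial velocity $v$. This is a contradiction.

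(b) Use the coordinates $\xi=Cx$ and $z=\Pi x$, in which $\dot z=A_0z+A_1\xi$. The pair $(A_0,A_1)$ is controllable, and $A_0$ is similar to its transpose. Hence there is $D:\ker C\to\mathbb R^m$ with $(D,A_0)$ observable. For $n=m$, the variable $z$ is absent.

Among pairs of tridiagonal $m\times m$ matrices with zero diagonal, those that generate the Lie algebra $\mathfrak{sl}_m$ form a Zariski open set. To see that it is nonempty, take $\sum_k a_ke_ke_{k+1}^T$ and $\sum_ke_{k+1}e_k^T$ with generic $a_k$. Their commutator is diagonal with distinct consecutive differences. Repeated brackets with it isolate all $e_ke_{k+1}^T$ and $e_{k+1}e_k^T$, which generate $\mathfrak{sl}_m$.

We can thus choose a generating pair $S_1,S_2$ with positive superdiagonals and negative subdiagonals. Put $S_3=-S_1-S_2$. For each $i$ there is a positive diagonal $W_i$ such that $W_iS_i$ is skew-symmetric. The gains

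$$K_i=CA+\mu C-D\Pi+\gamma S_iC$$

give $\dot\xi=-\mu\xi-\gamma S_i\xi+Dz$. The derivative of $z^TP_0z+\xi^TW_i\xi$ does not depend on $\gamma$, and by (3) it is negative definite for large $\mu$. Fix such a $\mu$. All three gains are then stabilizing for every $\gamma$.

Consider the extended system

$$\dot\xi=-\mu\xi-S(t)\xi+Dz,\qquad\dot z=A_0z+A_1\xi. \tag{10}$$

Fast switching uniformly approximates its solutions for piecewise constant $S(t)\in\gamma\operatorname{conv}\{S_1,S_2,S_3\}$. These triangles increase with $\gamma$ and exhaust $\operatorname{span}(S_1,S_2)$.

Call a matrix $S$ attainable if the flow of (10) for each real multiple of $S$ can be approximated uniformly on bounded time intervals, with $\gamma$ large enough. Sums of attainable matrices are attainable by fast alternation. Brackets are attainable by the usual commutator construction [9]. Indeed, applying $aS,aS',-aS,-aS'$ for a time $\delta$ each, with $a=2\sqrt{c/\delta}$, reproduces the flow for $c[S,S']$ up to the sign of the bracket. The error per period is $O(\delta^{3/2})$, and the excursions are $O(\delta^{1/2})$. Hence all of $\mathfrak{sl}_m$ is attainable. By $L^1$ approximation, the same holds for bounded measurable $S(t)\in\mathfrak{sl}_m$.

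Now let $x^\circ$ be admissible with $\|x^\circ(0)\|=1$, and start (10) from $x^\circ(0)$ with $S=0$. By observability, $\xi(\tau)\ne0$ for arbitrarily small $\tau$. Since $m\ge2$, there is a polygonal path in $\mathbb R^m\setminus\{0\}$ that starts at $\xi(\tau)$ and stays uniformly close to $Cx^\circ$ on $[\tau,T]$. System (10) can follow this path exactly, because $\mathfrak{sl}_m\,\xi=\mathbb R^m$ for $\xi\ne0$. The linear equation for $z$ then keeps $z$ close to $\Pi x^\circ$.

The admissible trajectories with unit initial state form a relatively compact set by the Arzelà–Ascoli theorem. This set is closed, since the input constraint is convex. Those of its elements that can be tracked with error less than $\varepsilon$ at a given $\gamma$ form an open subset. These subsets increase with $\gamma$ and cover the set, so one value of $\gamma$ serves all trajectories. ∎

**Remark 4.** The gains in (b) are not claimed to be LQ gains in the sense of (2). They are optimal for costs with a cross term. If $(A-BK)^TP+P(A-BK)=-I$, then $K$ is optimal for the stage cost $\rho\|u+Kx\|^2-2x^TP(Ax+Bu)$, which is positive definite for large $\rho$.

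### D. Discussion

**Predictive controllers.** Choose the weights in Theorem 1(a) for the level $2L$. For small $h$, the sampled gains $K_i^h$ satisfy (4) at level $L$. Proposition 1 then applies to the MPC bank of Section II-B while the state lies in all terminal sets. Suppose the constraints contain the origin in their interior and the target feedback is exponentially stabilizing. Then (7) keeps the state in these sets for all sufficiently small initial states and disturbances. We make no universality claim for MPCs with active constraints.

**Input bounds and input costs.** The gains (9) may be large, and the forwarded input approximates the target input only on average. There are two ways to account for the input.

First, each proposal can be scaled radially into a ball of radius $u_{\max}$. Let the tuple of Lemma 4 satisfy $\|N_i\|\le c_1$ and $\max_iy^TN_iw\ge c_0\|w\|\|y\|$. The convex hull of the scaled proposals then contains the ball of radius $\min\{L\|x\|,\,u_{\max}c_0/c_1\}$, where $c_0/c_1$ depends only on $n$ and $m$. By the relaxation theorem [7], all trajectories with inputs in this ball can still be approximated, from any initial state.

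Second, $u$ can be made a state, with its rate as the new input. For $m\ge2$, Theorem 1 then gives a bank of at most $n+2m$ controllers that approximates $x$ and $u$ uniformly whenever $\|\dot u\|\le L\|(x,u)\|$. This covers objectives that penalize $u$.

**Common terminal sets.** The nominal framework of [1] assumes terminal sets that are invariant under all terminal controllers. For large $L$, some linear feedback of gain $L$ is destabilizing, and an $L$-universal bank reproduces its trajectories on arbitrarily long intervals. No bounded neighborhood of the origin is then invariant under all members. At this level, universality requires that stability come from the supervisor, as it does in (7).

**Computation.** The theorems describe what a supervisor can attain with a given bank. Finding a good target feedback for its objective remains the supervisor's task.

## IV. Numerical Example

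All values in this section are exact and can be checked by hand.

### A. Bank Sizes

Table I follows from the Hopf–Stiefel formula in Section II-C.

**Table I.** The number $M^*(n,m)$.

| | $n=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $9$ |
|---|---|---|---|---|---|---|---|---|
| $m=2$ | 4 | 5 | 5 | 7 | 7 | 9 | 9 | 11 |
| $m=3$ | – | 5 | 5 | 8 | 9 | 9 | 9 | 12 |
| $m=4$ | – | – | 5 | 9 | 9 | 9 | 9 | 13 |

### B. Planar Integrator

Let $A=0$ and $B=I_2$. For $j=0,\dots,3$, let $U_j$ be the rotation by $j\pi/4$, and set

$$K_j=4L\,U_j\begin{bmatrix}1/4&2(-1)^j\\0&1/8\end{bmatrix}U_j^T,\qquad R_j=U_j\begin{bmatrix}1&16(-1)^j\\16(-1)^j&257\end{bmatrix}U_j^T .$$

The matrix $P_j=R_jK_j$ is symmetric and positive definite, so $K_j$ is the LQ gain for the weights $Q_j=K_j^TR_jK_j$ and $R_j$.

Let $x$ and $y$ be unit vectors with polar angles $a$ and $b$. The off-diagonal entry contributes

$$4L(-1)^j\big[\sin(a-b)+\sin(a+b-j\pi/2)\big]$$

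to $y^TK_jx$. The maximum over $j$ is at least $2L(|\sin(a+b)|+|\cos(a+b)|)\ge2L$. The diagonal entries subtract at most $L$. Thus (4) holds with $\|K_j\|\le9L$. By Theorem 1(b), no three stabilizing gains are $L$-universal.

### C. Four States and Two Inputs

These are the dimensions of the aircraft model in [1], and five controllers are necessary and sufficient. For $\varphi\in\mathbb R^4$, let

$$N_\varphi=\begin{bmatrix}\varphi_0&\varphi_1&\varphi_2&\varphi_3\\ \varphi_1&\varphi_2&\varphi_3&-\varphi_0\end{bmatrix},\qquad E=[\,e_2,\ -e_1\,].$$

The associated bilinear map is multiplication by $y_1+y_2s$ in $\mathbb R[s]/(s^4+1)$. It is nonsingular because $s^4+1$ has no real root.

The matrix $N_\varphi E$ is nilpotent exactly when $\varphi_1^2=\varphi_0\varphi_2$. The vectors

$$(1,1,1,0),\quad(1,-1,1,0),\quad(-2,0,0,0),\quad(0,0,-2,-1),\quad(0,0,0,1)$$

satisfy this equation, span $\mathbb R^4$, and sum to zero. After the perturbation in Lemma 4, formula (9) turns them into a minimal universal bank for any plant of these dimensions that satisfies Assumption 1.

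## V. Conclusion

For an unconstrained stabilizable linear plant with at least two independent inputs, a fixed bank of at most $n+m$ LQ regulators lets a fast supervisor match every controller of prescribed gain on every continuous state objective. The exact number is $d(n,m)+1$, with a single planar exception. Smaller banks of stabilizing gains need diverging gains as the accuracy increases, and two members never suffice. Open questions include the smallest gain at which a minimal bank exists and the corresponding count for MPCs with active constraints.
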